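# HOW MANY TIMES SHOULD A TASK BE RERUN TO VALIDATE A TEXT-UPDATE COMPOSITION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does running several candidates on the same task make a composition of $k$ text updates cheaper to validate? In the two models analyzed so far, bounded mean interaction and taskwise additivity, it does not. We show that reuse changes the exponent of the cost when each task's binary response has interaction degree at most $r$, with $r\ge2$. With at most $q$ executions per task, each using at most $s$ updates, the minimax cost at small gap $\epsilon$ is $\Theta((k/s)^{2r-t}\epsilon^{-2}\log(1/\delta))$. The integer $t=t(r,q)$ is given by a finite linear-algebra condition independent of $k$. The lower bound allows adaptive queries and random stopping. We prove $\min\{r,\lceil q/2\rceil\}\le t\le\min\{r,q\}$, with equality on the left whenever $q\le4$ or $r\le3$. In particular, $2r-1$ executions per task are as good as unlimited reuse, although measuring a single $r$-way interaction takes $2^r-1$. The reason is an exact identity that writes an $r$-th difference of a Boolean function in terms of patterns on $2r$ points, each showing that all $r$ variables matter. Linear estimators need exponentially many executions per task to reach this rate, and so does every procedure when scores are continuous.

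## 1 INTRODUCTION

A prompt-based system has received $k$ updates, and only small groups of them can be executed together. An evaluator wants to know whether all $k$ together improve on the original system. Each execution can be spent on a new task, or on a different group of updates for a task already tried. The second option requires restoring the task's environment and random seed, which may be possible only a few times. Is it worth doing, and how many reruns are enough?

Anonymous (2027) formulated this validation problem and solved two cases. If the *mean* gain has interaction degree $r$, local validation costs order $k^{2r}$. If gains add on *each task*, it costs order $k$. In both cases one execution per task is optimal, even against procedures with unlimited reuse. We study the model between these two, in which each task has degree at most $r$, and determine what reuse buys.

**What a rerun is worth.** An $r$-way interaction is met by a random group of $r$ updates with probability of order $k^{-r}$. It must be told apart from simpler tasks that give the same outcomes. If those outcomes require $t$ relevant updates, they occur with probability $O(k^{-t})$, which suggests cost $k^{2r-t}$. Theorem 1 makes this an exact minimax rate.

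**Why few reruns suffice.** An $r$-way interaction is an alternating sum of $2^r$ outcomes. We show that it has an unbiased estimator that reads $2r$ outcomes, including the parent, and vanishes unless all $r$ updates visibly matter (Theorem 2). Consequently $2r-1$ executions per task attain $k^r$, the optimal order under unlimited reuse. Fewer than $r$ do not.

**Why discrete outcomes matter.** Unbiased linear estimators need $2^r-1$ executions per task to reach variance of order $k^r$. With scores in $[0,1]$, every procedure needs at least $2^{r-1}-1$ to reach that cost. At $r=10$ with 19 executions per task, binary validation costs order $k^{10}$, while continuous scores cost at least order $k^{15}$.

**Related work.** The query interface, the transcript testing argument and the hidden-update family in Corollary 4 come from Anonymous (2027). Staggered rollouts (Cortez et al., 2022) extrapolate degree-$r$ effects from a treated fraction $p$ by linear interpolation, with a variance bound scaling as $p^{-2r}$. In our different sampling model, $p=s/k$ and the exponent depends on reuse. For mixtures, the number of observations per individual governs identifiability (Rabani et al., 2014; Vandermeulen & Scott, 2015). Here one observation per task already identifies the target, and the question is the rate. Gopalan et al. (2016) show that a function of full decision-tree depth has a short walk with a sensitive edge in every direction. Unbiased estimation needs an identity over such configurations, with coefficients that do not depend on the function. We also use the junta theorem of Nisan & Szegedy (1994) and the separation theorem of Bondy (1972).

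## 2 A FIXED COMPOSITION AND A LIMIT ON TASK REUSE

A task determines a response $f:2^{[k]}\to\{0,1\}$, where $f(S)$ is the outcome with exactly the updates in $S$. Tasks are drawn independently from an unknown law. Write

$$\Delta_A f=\sum_{S\subseteq A}(-1)^{|A\setminus S|}f(S),\qquad \mu=\mathbb E[f([k])-f(\varnothing)].$$

We assume *taskwise degree $r$*: almost surely, $\Delta_Af=0$ for all $|A|>r$. Möbius inversion gives

$$\mu=\sum_{1\le|A|\le r}\mathbb E\,\Delta_Af. \tag{1}$$

**Queries and cost.** Fix $r\le s<k$. The parent outcome $f(\varnothing)$ is free. A query reveals $f(S)$ for one set with $1\le|S|\le s$, and each task accepts at most $q$ queries. A procedure may randomize, adapt, return to earlier tasks and stop at an almost surely finite time. It must find the sign of $\mu$ with error at most $\delta$ whenever $|\mu|\ge\epsilon$. Its cost is the worst-case expected number of queries. Implied constants depend only on $r$ and $q$. Table 1 lists the rates.

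Table 1: Validation costs for $s=r$ and small $\epsilon$, omitting $\epsilon^{-2}\log(1/\delta)$. The first two rows are from Anonymous (2027).

| Outcome assumption | Queries per task | Worst-case cost |
|---|---|---|
| Mean degree $r$ | Any | $\Theta(k^{2r})$ |
| Taskwise additivity | Any | $\Theta(k)$ |
| Taskwise degree $r$ | $q$ | $\Theta(k^{2r-t(r,q)})$ |
| Taskwise degree $r$ | 1 or 2 | $\Theta(k^{2r-1})$ |
| Taskwise degree $r\ge2$ | 3 or 4 | $\Theta(k^{2r-2})$ |
| Taskwise degree $r$ | $2r-1$ or more | $\Theta(k^{r})$ |
| Taskwise degree $r$, scores in $[0,1]$ | $q<2^r-1$ | $\Omega(k^{2r-1-\lfloor\log_2(q+1)\rfloor})$ |

**Records and their width.** A *record* is a map $\pi:Q\to\{0,1\}$, where $Q$ is a family of update sets containing $\varnothing$. Its *length* is $|Q|-1$. The indicator $\mathbf 1_\pi(f)$ equals one when $f$ agrees with $\pi$ on $Q$. A set $I$ of updates *explains* $\pi$ if

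$$S\cap I=S'\cap I\ \Longrightarrow\ \pi(S)=\pi(S')\qquad(S,S'\in Q).$$

The *width* of $\pi$ is the least size of an explaining set. Extending a record cannot lower its width. If $f$ agrees with a record of width $t$, then $f$ depends on at least $t$ of the updates appearing in that record.

## 3 RECORD WIDTH DETERMINES THE COST

Regard $\Delta_{[r]}$ and each $\mathbf 1_\pi$ as real functions on the finite set of all responses $2^{[r]}\to\{0,1\}$. Define $t(r,q)$ as the largest $t\le r$ for which

$$\Delta_{[r]}\in\operatorname{span}\{\mathbf 1_\pi:\ \pi\text{ has length at most }q\text{ and width at least }t\}. \tag{2}$$

The condition holds at $t=0$ for every $q\ge1$.

**Theorem 1 (Cost under limited reuse).** *Fix $r,q\ge1$. There is $\epsilon_0(r,q)>0$ such that, for $r\le s<k$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le1/4$, the minimax cost under taskwise degree $r$ is*

$$\Theta\big((k/s)^{2r-t(r,q)}\,\epsilon^{-2}\log(1/\delta)\big).$$

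*A nonadaptive procedure attains the upper bound, which holds for all $\epsilon\le1$.*

**Attaining the cost factor.** Take $s=r$. To estimate the top-order part of (1), choose $r$ random updates and one record from the expansion (2). Test whether a fresh task agrees with that record, and scale the answer by its coefficient and by $\binom kr$. A Boolean function of degree at most $r$ depends on at most $r2^{r-1}$ variables (Nisan & Szegedy, 1994). The test therefore succeeds with probability $O(k^{-t})$, and the second moment is $O(k^{2r-t})$. Appendix A.1 handles the lower orders and larger $s$.

**A hard family from duality.** Since (2) fails at $t+1$, some signed measure on responses detects $\Delta_{[r]}$ but annihilates every short record of width above $t$. We use it to perturb a uniformly random response on $r$ hidden updates. Each record's probability changes by $O(\epsilon k^{-r})$, and every record affected already has probability $\Omega(k^{-t})$. One task thus supplies $O(\epsilon^2k^{t-2r})$ information. Appendices A.2 and A.3 give the full argument.

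## 4 WHEN IS LIMITED REUSE AS GOOD AS UNLIMITED REUSE?

Reading all $2^r$ outcomes shows that $t(r,2^r-1)=r$. Much shorter records suffice.

**Theorem 2 (Short records for an $r$-way interaction).** *For every $r\ge1$, there are integers $c_\pi$ such that*

$$\Delta_{[r]}f=\sum_\pi c_\pi\mathbf 1_\pi(f)\qquad\text{for all }f:2^{[r]}\to\{0,1\}.$$

*Every record in the sum has length at most $2r-1$ and contains, for each $i\in[r]$, two sets that differ only in $i$ and have different outcomes.*

**Two executions per update.** Taking one more difference replaces a record by the difference of two copies, one with the new update and one without. Comparing the copies directly doubles the length. We instead turn one copy into the other a piece at a time, each piece having at most two sets. Only the piece being moved is read twice. Because outcomes are discrete, the resulting term splits into records that can again be ordered into such pieces. Appendix B.1 gives the induction.

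**Theorem 3 (The value of $q$ executions).** *For all $r,q\ge1$,*

$$\min\{r,\lceil q/2\rceil\}\le t(r,q)\le\min\{r,q\}.$$

*The left inequality is an equality if $q\le4$ or $r\le3$.*

Appendices B.2 and B.3 contain the proof. The second and fourth executions on a task never improve the exponent. At $r=s=3$, the cost factors for $q=1,\dots,5$ are $k^5,k^5,k^4,k^4,k^3$.

**Corollary 4 (Saturation).** *Let $0<\epsilon\le1/8$ and $0<\delta\le1/4$. For every $q\ge2r-1$, including unlimited reuse, the minimax cost is $\Theta((k/s)^r\epsilon^{-2}\log(1/\delta))$, with constants depending only on $r$.*

The upper bound follows from Theorems 1 and 3 at $q=2r-1$. Appendix A.4 proves the lower bound. The least $q$ attaining this order for all small $\epsilon$ therefore lies between $r$ and $2r-1$. It equals $1,3,5$ for $r=1,2,3$.

## 5 THE SAVING NEEDS NONLINEAR ESTIMATORS AND DISCRETE SCORES

For the next two propositions, let $s=r$, $1\le q<2^r-1$ and $j=\lfloor\log_2(q+1)\rfloor$, so that $j<r$. Both rest on a classical fact, the real analogue of the Reed–Muller distance bound: polynomials of degree $j$ interpolate arbitrary values on fewer than $2^{j+1}$ points of the cube.

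A *linear design* draws at most $q$ query sets and real coefficients independently of a fresh task. It returns $W=c_\varnothing f(\varnothing)+\sum_Sc_Sf(S)$, where the sum is over the query sets.

**Proposition 5 (Linear designs).** *If a linear design is unbiased for $\mu$ under every binary law of taskwise degree $r$, then $\mathbb EW^2=\Omega(k^{2r-j})$ under one such law.*

The first gap is at $r=3$, $q=5$. Linear designs have variance $\Omega(k^4)$, while the record estimator has variance $O(k^3)$.

**Proposition 6 (Continuous scores).** *Suppose responses have taskwise degree $r$ and take values in $[0,1]$, observed exactly. For $\epsilon\le1/8$ and $\delta\le1/4$, every procedure has worst-case cost $\Omega(k^{2r-j-1}\epsilon^{-2}\log(1/\delta))$.*

**Scores on a fixed grid.** For scores in $\{0,1/m,\dots,1\}$, Theorem 1 and Corollary 4 remain true with constants also depending on $m$. Thus a fixed grading scale keeps the binary exponent. Appendix C proves all three statements.

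## 6 DISCUSSION AND CONCLUSION

Task reuse has no effect on the rate under additivity, but it can save a factor $k^{r-1}$ under taskwise degree $r$. The saving is set by how many updates a short record can show to be relevant. For discrete outcomes that number grows linearly with the executions per task, so $\Theta(r)$ executions are necessary and sufficient for the best rate.

**Limitations and future work.** We have no closed form for $t(r,q)$ when $5\le q\le2r-2$. There it is defined exactly by (2) but evaluated only within a factor of two, and we do not claim that $\lceil q/2\rceil$ remains exact. The rates concern fixed $r$ and $q$. The constants are not optimized, and our $\epsilon_0$ is at least doubly exponentially small in $r$. The model also requires reruns to share the task's random seed; independent generation noise is not covered.

## REFERENCES

Anonymous. When is local validation cheaper for a text-update composition? Submitted to ICLR, 2027.

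J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory, Series B*, 12:201–202, 1972.

Mayleen Cortez, Matthew Eichhorn, and Christina Lee Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552, 2022.

Parikshit Gopalan, Rocco Servedio, Avishay Tal, and Avi Wigderson. Degree and sensitivity: tails of two distributions. arXiv:1604.07432, 2016.

Noam Nisan and Mario Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.

Yuval Rabani, Leonard Schulman, and Chaitanya Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *Innovations in Theoretical Computer Science*, 2014. arXiv:1212.1527.

Robert Vandermeulen and Clayton Scott. On the identifiability of mixture models from grouped samples. arXiv:1502.06644, 2015.

## A COMPLETE COST ARGUMENTS

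Throughout this appendix, $t=t(r,q)$.

### A.1 Upper bound

**Lower orders.** For $1\le a\le r$, put $t_a=\max\{0,t-r+a\}$. We claim that $\Delta_{[a]}$ is a combination of records on $[a]$ of length at most $q$ and width at least $t_a$.

For $a=r$ this is (2). For $a<r$, let $T=[r]\setminus[a]$. Given a response $h$ on $[a]$, set $f(S)=h(S\cap[a])\mathbf 1\{T\subseteq S\}$. Then $\Delta_{[r]}f=\Delta_{[a]}h$. Substitute $f$ into (2).

Each $\mathbf 1_\pi(f)$ either vanishes for all $h$ or prescribes $h$ on at most $q$ sets. In the latter case, summing over $h(\varnothing)$ if necessary gives records of length at most $q$. If $I$ explains one of them, then $I\cup T$ explains $\pi$, because $\pi$ is zero on the sets not containing $T$. Hence $|I|\ge t-(r-a)$, proving the claim.

**Blocks.** Partition the updates into $K=\lceil k/\lfloor s/r\rfloor\rceil$ blocks of size at most $\lfloor s/r\rfloor$. Then $r<K\le3rk/s$. Treat each block as one update. This preserves $\mu$ and does not raise the degree, and every union of at most $r$ blocks is an allowed query. Each response depends on at most $J=r2^{r-1}$ blocks.

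**The estimator.** List all $N$ terms $(a,\pi,c_\pi)$ in the expansions for $a=1,\dots,r$. Choose one uniformly, together with a uniform injection $\iota:[a]\to[K]$ and a fresh task. With $f_\iota(S)=f(\iota(S))$, return

$$W=N\binom Ka c_\pi\,\mathbf 1_\pi(f_\iota).$$

This takes at most $q$ queries, and $\mathbb EW=\mu$ by (1).

If $W\ne0$, the image of $\iota$ contains at least $t_a$ relevant blocks. Given the term and the task, this has probability at most $\binom a{t_a}(J/K)^{t_a}$. Since $2a-t_a\le2r-t$, we obtain $\mathbb EW^2\le v$ for a known $v=O(K^{2r-t})$.

By Chebyshev's inequality, an average of $\lceil8v/\epsilon^2\rceil$ draws errs by $\epsilon$ or more with probability at most $1/8$. The median of $O(\log(1/\delta))$ such averages has the correct sign with probability at least $1-\delta$. ∎

### A.2 Adaptive movement between tasks

**Lemma 7.** *Let $P_+,P_-$ be mutually absolutely continuous task laws with gains $\pm\epsilon$ and the same finitely supported parent law. Suppose that, given any parent value, every deterministic adaptive strategy making at most $q$ queries on one task has transcript KL divergence at most $\kappa$. Then every valid procedure makes at least $\mathrm{kl}(1-\delta,\delta)/\kappa$ queries in expectation under $P_+$.*

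*Proof.* Fix the private randomness, over which we average at the end. Truncate the procedure after $n$ steps, counting free steps. Tasks are independent, so the conditional law of an answer on task $i$ depends only on the earlier answers on that task. Parent outcomes contribute no divergence. The chain rule writes the total divergence as $\sum_i\mathbb E_+K_i$, where $K_i$ sums the conditional divergences of the queries on task $i$.

Condition on the parent of task $i$ and the complete responses of all other tasks. The procedure now acts on task $i$ as a deterministic single-task strategy, and the conditioning determines whether it makes any query there. The conditional expectation of $K_i$ is the divergence of that strategy. Thus $\mathbb E_+K_i\le\kappa\,\mathbb P_+(\text{task }i\text{ is queried})$.

Sum over $i$ and let $n\to\infty$. The full transcript has divergence at most $\kappa$ times the expected number of queries. Data processing for the final decision bounds this divergence below by $\mathrm{kl}(1-\delta,\delta)$. ∎

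For $\delta\le1/4$, we have $\mathrm{kl}(1-\delta,\delta)=\Theta(\log(1/\delta))$.

### A.3 Lower bound

**A signed measure.** Identify a linear functional $\nu$ with real weights $\nu_h$ on the responses $h:2^{[r]}\to\{0,1\}$, so that $\nu(F)=\sum_h\nu_hF(h)$. By the maximality of $t$, there is $\nu$ satisfying the following two properties. When $t=r$, the second is vacuous.

1. $\nu(\Delta_{[r]})=1$.
2. $\nu(\mathbf 1_\pi)=0$ for every record of length at most $q$ and width above $t$.

We can also arrange a third property.

3. $\nu(F)=0$ whenever there is an $i\in[r]$ such that $F$ reads $h$ only on sets omitting $i$.

To do so, let $h^{(i)}(S)=h(S\setminus\{i\})$ and $(R_iF)(h)=F(h^{(i)})$. The operators $R_i$ commute. Replace $\nu$ by $\nu\circ\prod_i(1-R_i)$. Property 3 follows because $R_iF=F$ for such $F$. Property 1 survives because $R_i\Delta_{[r]}=0$.

For property 2, $R_i\mathbf 1_\pi$ is either zero or the indicator of the record obtained by deleting $i$ from every set. That record is no longer than $\pi$. Any set explaining it also explains $\pi$, so its width is no smaller.

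Properties 1 and 3 give $\nu(1)=0$, $\nu(h(S))=0$ for $S\ne[r]$, and $\nu(h([r]))=1$.

**The two laws.** Let $L=2^{2^r}$, $V=\sum_h|\nu_h|$ and $\epsilon_0=1/(2LV)$. Under $P_\pm$, draw $h$ with probability $1/L\pm\epsilon\nu_h$, which is at least $1/(2L)$. Independently draw a uniform injection $\iota:[r]\to[k]$, and set $f(S)=h(\iota^{-1}(S))$. These responses have degree at most $r$, a fair parent and gain $\pm\epsilon$.

**One record.** Fix a record $\pi$ on $[k]$ formed from at most $q$ allowed queries. Let $U$ be the union of its sets and $p=qs/k$, so $|U|/k\le p$. Let $\rho$ be the probability that a uniform $t$-subset of $[k]$ explains $\pi$. Write

$$P_\pm(\pi)=b\pm\epsilon d,\qquad d=\mathbb E_\iota\,\nu(F_\iota),$$

where $F_\iota(h)$ indicates agreement with $\pi$, and $b$ is the probability of agreement for uniform $h$.

Whenever $\iota([t])$ explains $\pi$, at least one $h$ agrees with it. Thus $b\ge\rho/L$, and $P_-(\pi)\ge\rho/(2L)$.

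The function $F_\iota$ is zero or the indicator of a record on $[r]$ of length at most $q$. If $\nu(F_\iota)\ne0$, property 3 forces $\iota([r])\subseteq U$. Property 2 also forces $\iota(I)$ to explain $\pi$ for some $t$-subset $I\subseteq[r]$. Given the values of $\iota$ on $I$, all in $U$, its other values lie in $U$ with probability at most $p^{r-t}$. Therefore

$$|d|\le Vp^r\qquad\text{and}\qquad|d|\le V2^r\rho\,p^{r-t}.$$

If $\rho=0$, the two probabilities of $\pi$ are equal. Otherwise, multiplying the two bounds yields

$$\frac{(P_+(\pi)-P_-(\pi))^2}{P_-(\pi)}\le2^{r+3}LV^2\epsilon^2p^{2r-t}.$$

**One task.** Given the parent, a deterministic strategy ends in one of at most $2^q$ records. It ends in $\pi$ exactly when $f$ agrees with $\pi$. Conditioning on the fair parent doubles both probabilities. Since $\mathrm{KL}\le\chi^2$, Lemma 7 applies with $\kappa=2^{q+r+4}LV^2\epsilon^2(qs/k)^{2r-t}$. This completes Theorem 1. ∎

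### A.4 Unlimited reuse

We extend the family in Appendix B.3 of Anonymous (2027) from a hidden update to a hidden set. Draw a fair parent $B$ and a uniform $r$-set $A$. Make the task active with probability $1/2\pm(1-2B)\epsilon$. Let $f(S)$ differ from $B$ exactly when the task is active and $A\subseteq S$. The degree is at most $r$ and the gain is $\pm\epsilon$.

After a change has been seen on a task, its conditional law is the same under both signs. Before that, suppose earlier queries cover a fraction $u$ of the $r$-sets, and the next covers a new fraction $v\le(s/k)^r$. With activity probability $a$, it shows a change with probability $av/(1-au)$.

The two activity probabilities $a,b$ lie in $[3/8,5/8]$ and differ by $2\epsilon$. Using $\mathrm{KL}\le\chi^2$ and $u+v\le1$, the conditional divergence is at most

$$\frac{4\epsilon^2v}{(1-au)^2\,b\,(1-b(u+v))}\le256\,\epsilon^2(s/k)^r.$$

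The chain rule and data processing give the lower bound in Corollary 4. ∎

## B COMPLETE RECORD ARGUMENTS

### B.1 Proof of Theorem 2

Call the subsets of $[r]$ *points*. An *$i$-edge* is a pair of points differing only in $i$. It is *sensitive* for a record if both points are recorded and their outcomes differ. A *threading* of a record with domain $Q$ is a sequence of pieces $E_1,\dots,E_m$ with union $Q$ such that:

- **(T1)** Each piece is a single point or a sensitive edge, and for each $i\in[r]$ exactly one piece is an $i$-edge.
- **(T2)** The pieces containing any given point are consecutive.
- **(T3)** $E_m=\{\varnothing\}$.

Condition (T2) is the usual condition for a path decomposition. We prove by induction that $\Delta_{[r]}$ is an integer combination of indicators of threaded records with at most $2r$ points.

For $r=1$, it is the difference of the indicators of the two nonconstant records on $\{\varnothing,\{1\}\}$. Each is threaded by its edge followed by $\{\varnothing\}$.

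**Moving one piece at a time.** Suppose the statement holds for $r$. Write $S'=S\cup\{r+1\}$, and use primes for the corresponding copies of pieces and records. From $\Delta_{[r]}=\sum c_\pi\mathbf 1_\pi$ we obtain

$$\Delta_{[r+1]}=\sum c_\pi(\mathbf 1_{\pi'}-\mathbf 1_\pi).$$

Fix $\pi$ and a threading. Let $\phi_j$ indicate agreement with $\pi$ on $E_j$, and let $\phi_j'$ indicate agreement with $\pi'$ on $E_j'$. Telescoping gives

$$\mathbf 1_{\pi'}-\mathbf 1_\pi=\sum_{j=1}^m\phi_1'\cdots\phi_{j-1}'\,(\phi_j'-\phi_j)\,\phi_{j+1}\cdots\phi_m. \tag{3}$$

The $j$-th term reads only

$$Q_j=(E_1'\cup\dots\cup E_j')\cup(E_j\cup\dots\cup E_m).$$

By (T2), $E_1\cup\dots\cup E_j$ meets $E_j\cup\dots\cup E_m$ exactly in $E_j$. Hence $|Q_j|=|Q|+|E_j|\le2r+2$. By (T3), $\varnothing\in Q_j$.

Expand this term over all records $\sigma$ with domain $Q_j$. The coefficients lie in $\{-1,0,1\}$. It remains to thread each $\sigma$ with nonzero coefficient.

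For such $\sigma$, the edges in the *prefix* $E_1',\dots,E_{j-1}'$ and the *suffix* $E_{j+1},\dots,E_m$ are sensitive. Moreover, exactly one of $\phi_j,\phi_j'$ equals one. So some $S\in E_j$ has $\sigma(S)\ne\sigma(S')$, which gives a sensitive $(r+1)$-edge.

**When the moved piece is a point.** If $E_j=\{S\}$, insert $\{S,S'\}$ between the prefix and suffix. If $j=m$, also append $\{\varnothing\}$. This is a threading.

**When the moved piece is an $i$-edge.** Now $j<m$. The square $E_j\cup E_j'$ contains a sensitive $(r+1)$-edge. It also contains a sensitive $i$-edge, since one of $\phi_j,\phi_j'$ equals one. These two edges share a vertex. Let $w$ be the vertex of the square lying on neither.

By (T2), the prefix meets the square only in $E_{j-1}'\cap E_j'$. By (T1), this has at most one point. Call it $\alpha$, choosing any $\alpha\in E_j'$ if the prefix does not meet the square. Define $\beta\in E_j$ in the same way from the suffix. Then $\alpha\ne\beta$. There are three cases.

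- If $w=\alpha$, insert $\{w\}$ and then the two edges between the prefix and suffix, with the last edge containing $\beta$.
- If $w=\beta$, insert the two edges and then $\{w\}$, with the first edge containing $\alpha$.
- Otherwise, $\alpha$ and $\beta$ are distinct vertices of the two-edge path. Insert its edges so that the first contains $\alpha$ and the second contains $\beta$. The point $w$ belongs to no other piece, so put $\{w\}$ at the start of the whole sequence.

In every case the two edges are consecutive, the first inserted piece contains $\alpha$, and the last contains $\beta$. This gives (T2). Each direction in $[r+1]$ has exactly one edge, and the final piece is still $\{\varnothing\}$. The induction is complete. ∎

### B.2 The general bounds in Theorem 3

Let $u=\min\{r,\lceil q/2\rceil\}$. For nonempty $T\subseteq\{u,\dots,r\}$, define a response $f_T$ on $[u]$ by letting update $u$ stand for the whole block $T$. Then

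$$\Delta_{[r]}f=\sum_{T\ne\varnothing}(-1)^{r-u+1-|T|}\,\Delta_{[u]}f_T.$$

Indeed, $\Delta_{[u]}f_T=D(T)-D(\varnothing)$, where $D(T)=\sum_{S\subseteq[u-1]}(-1)^{u-1-|S|}f(S\cup T)$. The signs sum to zero over all $T$, including the empty set.

Apply Theorem 2 to each $f_T$. The resulting records for $f$ have length at most $2u-1\le q$. An explaining set must contain $1,\dots,u-1$ and meet $T$. Thus $t(r,q)\ge u$.

For the other inequality, any $q+1$ distinct sets are separated by at most $q$ updates (Bondy, 1972). To see this, keep adding an update that separates two sets with the same current trace; each addition increases the number of traces. So no record of length at most $q$ has width above $q$. Since $\Delta_{[r]}\ne0$, we get $t(r,q)\le q$. ∎

### B.3 The exact values in Theorem 3

It suffices to show $t(r,2)\le1$ for $r\ge2$ and $t(r,4)\le2$ for $r\ge3$. The other cases follow from Appendix B.2 and monotonicity in $q$.

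**A separating functional.** Put $y_S=2f(S)-1$ and $g(S)=(-1)^{r-|S|}$. Products of distinct variables $y_S$ form a basis for real functions of $f$.

For distinct points $S_a$, write $y_a=y_{S_a}$, and let $M_{abc}$ be the coordinatewise majority of $S_a,S_b,S_c$. For five points, let $M$ be their majority. The *minority* of update $i$ is the smaller of $\{a:i\in S_a\}$ and its complement in $[5]$. Let $P_{ab}$ be $M$ with every update of minority $\{a,b\}$ flipped.

Define a linear functional $\Lambda$ by

$$\begin{aligned}
\Lambda(y_1)&=g(S_1),\\
\Lambda(y_1y_2y_3)&=g(S_1)+g(S_2)+g(S_3)-2g(M_{123}),\\
\Lambda(y_1\cdots y_5)&=\sum_ag(S_a)-2\sum_{a<b<c}g(M_{abc})+4\sum_{a<b}g(P_{ab})-24g(M),
\end{aligned}$$

and let it vanish on all other basis elements. The formulas are symmetric in the points, so $\Lambda$ is well defined. Since $\Delta_{[r]}f=\frac12\sum_Sg(S)y_S$, we have $\Lambda(\Delta_{[r]})=2^{r-1}\ne0$.

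We show that $\Lambda$ annihilates the records that are too wide. Summing over the outcomes at extra points, we may assume that a record has exactly $n=3$ or $n=5$ points. Its indicator is $2^{-n}\prod_a(1+\sigma_ay_a)$ with $\sigma_a=\pm1$. Negating all signs negates its $\Lambda$-value, and constant records have width zero. Up to relabeling, three cases remain.

**Three points, signs $(-,+,+)$.** Expansion gives $4\Lambda(\mathbf 1_\pi)=g(M_{123})-g(S_1)$. If this is nonzero, some update separates $S_1$ from both other points, so the width is one. Hence $t(r,2)\le1$.

For five points, assume the width is at least three. Let $H$ be the graph on $[5]$ whose edges are the pairs occurring as minorities. Put $G_{ab}=g(P_{ab})-g(M)$, which is zero for $ab\notin H$. The point $M_{abc}$ differs from $M$ exactly at the updates whose minority is a pair inside $\{a,b,c\}$. So if that triangle has at most one edge in $H$,

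$$g(M_{abc})-g(M)=G_{ab}+G_{ac}+G_{bc}. \tag{4}$$

**Five points, signs $(-,+,+,+,+)$.** Expansion gives

$$8\Lambda(\mathbf 1_\pi)=-2g(S_1)+\sum_{2\le a<b}g(M_{1ab})-\sum_{a<b}g(P_{ab})+6g(M).$$

No update has minority $\{1\}$, since it would explain $\pi$ alone. The graph $H$ contains neither both $1a,1b$ nor both $1a,ab$, since the corresponding two updates would separate point 1 from all others. Thus (4) applies to every triangle $1ab$, and $g(S_1)-g(M)=\sum_{a\ge2}G_{1a}$.

After substitution, $g(M)$ has coefficient $-2+6-10+6=0$. Each $G_{1a}$ has coefficient $-2+3-1=0$, and each other $G_{ab}$ has coefficient $1-1=0$.

**Five points, signs $(-,-,+,+,+)$.** Expansion gives

$$8\Lambda(\mathbf 1_\pi)=-\sum_{a=3}^5g(M_{12a})-g(M_{345})+\sum_{a<b}g(P_{ab})-6g(M).$$

The record would be explained by the edge $12$, by two edges $1a,2a$, or by two edges inside $\{3,4,5\}$. None of these occurs in $H$, so (4) applies to all four triangles. Substitution leaves $-2G_{12}=0$. Hence $t(r,4)\le2$. ∎

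## C LINEAR DESIGNS AND FRACTIONAL SCORES

### C.1 A rank bound

Let $Q$ consist of at most $q$ distinct nonempty sets of size at most $r$. Let $X$ have entries $\mathbf 1\{A\subseteq S\}$, with rows $S\in Q$ and columns $1\le|A|\le j$. We claim

$$XX^{\top}\succeq\lambda I\qquad\text{for some }\lambda=\lambda(r,q)>0. \tag{5}$$

Suppose $c^\top X=0$ with $c\ne0$. Setting $c_\varnothing=-\sum_Sc_S$ gives a vector that annihilates all polynomials of degree at most $j$ and has support smaller than $2^{j+1}$. Repeatedly split the support by an update and keep the smaller nonempty side. After at most $j$ splits, one point remains. The product of the corresponding indicators has degree at most $j$ and is not annihilated, a contradiction.

Thus $XX^\top$ is positive definite. It is an integer matrix of order at most $q$ with entries between $0$ and $2^r$. There are finitely many such matrices, which proves (5).

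### C.2 Proof of Proposition 5

Let $f_A(S)=\mathbf 1\{A\subseteq S\}$, and set $c_S=0$ for unqueried sets. For $|A|=r$, the task $f_A$ has gain one and gives $W=c_A$. Unbiasedness forces $\mathbb Ec_A=1$.

Let $c$ be the vector of coefficients on the query sets. Summing over $A$ and applying Cauchy–Schwarz gives $\mathbb E\|c\|^2\ge\binom kr^2/q$. By (5),

$$\sum_{1\le|A|\le j}\mathbb E\,W(f_A)^2=\mathbb E\|X^\top c\|^2\ge\frac\lambda q\binom kr^2.$$

The sum has at most $k^j$ terms, so one of them is $\Omega(k^{2r-j})$. ∎

### C.3 Proof of Proposition 6

Let $Z(S)=\sum_{1\le|A|\le j}\xi_A\mathbf 1\{A\subseteq S\}$, with independent $\xi_A\sim N(0,\sigma^2)$ and $\sigma^2=1/(64k^{j+1})$. Each $Z(S)$ has variance at most $1/(64k)$. A union bound gives

$$\mathbb P\big(\max_S|Z(S)|>1/4\big)\le2^k\cdot2e^{-2k}\le2e^{-k}.$$

Let $G_\pm$ be the law of

$$f(S)=\frac12\pm\frac14\binom{|S|}r\Big/\binom kr+Z(S).$$

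Let $R_\pm$ be the same law with $Z$ replaced by zero on the exceptional event. Under $R_\pm$, responses lie in $[0,1]$, have degree at most $r$ and have parent $1/2$. By symmetry of $Z$, the gain is $\pm1/4$.

Fix a single-task strategy; all divergences below refer to its transcript. Under $G_\pm$, each conditional variance and each difference of conditional means depends only on the sets queried. Along any path, the conditional divergences therefore sum to the Gaussian divergence for that fixed list of sets. By (5),

$$\mathrm{KL}(G_+,G_-)\le\frac{q}{8\lambda\sigma^2\binom kr^2}=O(k^{j+1-2r}).$$

The squared Hellinger distance $\mathrm H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ is at most the KL divergence and at most twice the total variation distance. The triangle inequality for $\mathrm H$ gives

$$\mathrm H^2(R_+,R_-)=O(k^{j+1-2r}+e^{-k})=O(k^{j+1-2r}).$$

Finally, set $P_\pm=(\frac12\pm2\epsilon)R_++(\frac12\mp2\epsilon)R_-$. The gains are $\pm\epsilon$, and $P_-\ge(R_++R_-)/4$. Thus

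$$\mathrm{KL}(P_+,P_-)\le64\epsilon^2\int\frac{(dR_+-dR_-)^2}{dR_++dR_-}\le128\,\epsilon^2\,\mathrm H^2(R_+,R_-).$$

Lemma 7 completes the proof. ∎

### C.4 Scores on a fixed grid

Binary responses lie on the grid, so the lower bounds carry over. For the upper bound we repeat the argument of Nisan & Szegedy (1994).

If update $i$ is relevant, $f(S\cup\{i\})-f(S\setminus\{i\})$ is a nonzero polynomial of degree at most $r-1$. It is nonzero on at least a fraction $2^{1-r}$ of sets, and there its magnitude is at least $1/m$. By Parseval's identity, the mean squares of these differences sum over $i$ to at most $4r\operatorname{Var}(f)\le r$. Hence at most $r2^{r-1}m^2$ updates are relevant.

Apply the estimator of Appendix A.1 to $\mathbf 1\{f>U\}$, with one independent uniform $U\in[0,1]$ per task. This binary response has no additional relevant updates, so the second-moment bound holds with $J=r2^{r-1}m^2$. Also $\mathbb E_U\Delta_A\mathbf 1\{f>U\}=\Delta_Af$, so the estimator is still unbiased by (1). ∎
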